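# Multinoulli Extension with Dropout: An Optimal Solvable Lossless Relaxation for Partition-Constrained Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation of a subset selection problem is *lossless* if each of its points is a lottery over feasible sets that does not depend on the objective. The Multinoulli Extension (ME) of Zhang et al. is lossless under partition constraints, but it has poor stationary points even for coverage objectives. We determine how good a lossless relaxation can be if it must also be *solvable*, that is, maximizable to any accuracy in polynomial time.

Switching off each community of budget $B$ with probability $1/B$ makes ME concave for every coverage function. When all budgets are at least $B\ge2$, this relaxation retains the fraction
$$\rho_B=\Big(1-\frac1B\Big)\Big(1-\Big(1-\frac1B\Big)^{B}\Big)$$
of the optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no solvable lossless relaxation of any form does better, for any fixed $B\ge2$. With unit budgets, the best ratio is $\Theta(1/\log n)$.

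The same thresholds hold for all polynomial-time truthful-in-expectation mechanisms for public projects. With budgets of two, for example, the truthful threshold is exactly $3/8$, while $1-1/e$ is attainable without incentives. For sums of matroid rank functions, no constant ratio is possible at any fixed budget.

## I. Introduction

Many selection tasks divide the candidates into communities and give each community a budget. The usual approach is to optimize a continuous relaxation and then round. Zhang, Huang, Sun, Shu, Yu and Tao [1] proposed a relaxation whose rounding step costs nothing. Their Multinoulli Extension assigns a distribution to each community, samples from it as often as the budget allows, and records the expected objective value.

The difficulty then moves to the optimization. On a coverage instance in [1], ME has a stationary point worth about half of the optimum. Continuous greedy and auxiliary functions recover the ratio $1-1/e$, but they do not maximize ME. The linear program for coverage [3] can be maximized, but its value is not that of any feasible lottery. This leads to the first question.

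> **Q1:** Can a relaxation under partition constraints be both lossless and globally solvable? If so, how much of the optimum can it retain?

The combination matters when the objective is reported by the people who benefit from the selection. Suppose a city funds a few projects in each district according to its residents' stated values. Exact maximization over a fixed family of lotteries, with Vickrey–Clarke–Groves (VCG) payments, makes honest reporting optimal. An approximation algorithm gives no such guarantee.

For a single community, ME coincides with a rounding scheme of Dughmi [6]. He proved it concave for sums of matroid rank functions and obtained a truthful $(1-1/e)$-approximation. For $K$ communities, we know of no earlier guarantee beyond the $(1-1/e)/K$ obtained by serving one random community.

> **Q2:** What is the best ratio of a polynomial-time truthful mechanism under partition constraints?

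For coverage objectives the two questions have the same answer, shown in Table I. The first values of the threshold are $\rho_2=3/8$, $\rho_3=38/81$ and $\rho_4=525/1024$, and $\rho_B$ increases to $1-1/e$.

**Table I.** Best ratios of solvable lossless relaxations and of polynomial-time truthful-in-expectation mechanisms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Constraint | Objective | Best ratio | Source |
|---|---|---|---|
| Cardinality | Coverage | $1-1/e$ | [4], [6] |
| Partition, budgets $B\ge2$ | Coverage | $\rho_B$ | Theorems 1, 3, 4 |
| Partition, unit budgets | Coverage or multi-coverage | $\Theta(1/\log n)$ | Theorems 2, 3, 5 |
| Partition, any fixed budget | Multi-coverage | $\Omega(1/\log n)$, and no constant | Theorems 2, 3, 6 |

**Our Contributions.**

1. We give two concave variants of ME, one based on dropout and one on tempered probabilities. Both yield exactly truthful mechanisms.
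2. We prove that dropout is optimal for every fixed $B\ge2$. The lower bound makes no assumption on the dimension or concavity of the relaxation, or on the form of the mechanism.
3. We prove that unit budgets force a logarithmic loss, which tempering matches.
4. We separate coverage functions from matroid rank sums, two classes that have the same optimal ratio in [6].

## II. Related Work

**Relaxations for Subset Selection:** Pipage rounding [3] and continuous greedy [2] give the ratio $1-1/e$, which is optimal for coverage [4]. Wan et al. [10] used an extension over a product of simplices for submodular bandits, and [1] developed ME for weakly submodular objectives. Poisson exchange algorithms [11], [12] avoid rounding over general matroids. None of these methods globally maximizes a lossless relaxation.

**Truthful Public Projects:** The problem was introduced in [7]. Dughmi, Roughgarden and Yan [5] showed that a rounding scheme with concave expected value gives a truthful mechanism, and [6] applied this to a cardinality constraint. Our passage from concavity to mechanisms follows these two papers, and the Hessian fact used for Theorem 2 comes from [5].

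**Limits of Truthful Mechanisms:** Dughmi and Vondrák [8] proved a polynomial loss for general submodular valuations given by value oracles. Dobzinski and Vondrák [9] ruled out a constant ratio for coverage when *exactly* $k$ projects must be chosen, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Here budgets may be left unused, and this is what makes positive results possible.

We borrow from [8], [9] the strategy of comparing a mechanism's behavior on nested ground sets and at different scales. Our gadgets build on Feige's coverage reduction [4] and the Motzkin–Straus inequality [14].

## III. Notations and Preliminaries

**Partition Constraints:** A ground set $\mathcal V$ of size $n$ is divided into communities $\mathcal V_1,\dots,\mathcal V_K$ with integer budgets $1\le B_k\le|\mathcal V_k|$. A set $S$ is feasible if $|S\cap\mathcal V_k|\le B_k$ for all $k$. We write $\mathrm{OPT}(f)$ for the largest value of $f$ on a feasible set, and $f(v|S)=f(S\cup\{v\})-f(S)$. Let $\Delta_k=\{\mathbf p\in\mathbb R_{\ge0}^{\mathcal V_k}:\sum_vp^v\le1\}$.

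**Objectives:** A *multi-coverage* function is given by an explicit list of terms,
$$f(S)=\sum_uw_u\min\{|S\cap A_u|,t_u\},$$
with $A_u\subseteq\mathcal V$, rational weights $w_u\ge0$ and positive integers $t_u$. It is a *coverage* function if every $t_u$ equals 1. Facility-location objectives, such as the one used for tracking in [1], are coverage functions. A *matroid rank sum* is a nonnegative combination of matroid rank functions. Every multi-coverage function is one.

**Lossless Relaxations:** A lossless relaxation assigns to each partition constraint a family $(\mu_{\mathbf x})$ of distributions over feasible sets. The family does not depend on $f$, and its index set is arbitrary. The relaxed objective is $F(\mathbf x)=\mathbb E_{S\sim\mu_{\mathbf x}}f(S)$.

The relaxation has *ratio* $\rho$ for a class if $\sup F\ge\rho\,\mathrm{OPT}(f)$ for every $f$ in the class. It is *solvable* if some algorithm, given $f$ and $\epsilon$, samples from $\mu_{\mathbf x}$ for a possibly random $\mathbf x$ with $\mathbb EF(\mathbf x)\ge\sup F-\epsilon\,\mathrm{OPT}(f)$. The running time must be polynomial in the input length and $1/\epsilon$. All running times in this paper are expected running times.

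**Truthful Mechanisms:** Agents report objectives $f_i$, and a mechanism returns a random feasible set and payments. It is *truthful* (in expectation) if honest reporting maximizes each agent's expected value minus expected payment, whatever the others report. It has ratio $\rho$ if $\mathbb E\sum_if_i(S)\ge\rho\,\mathrm{OPT}(\sum_if_i)$.

## IV. Multinoulli Extension with Dropout

### A. Definition and Concavity

Given $\mathbf x=(\mathbf p_1,\dots,\mathbf p_K)\in\prod_k\Delta_k$, ME makes $B_k$ independent draws in community $k$. A draw returns $v$ with probability $p_k^v$ and is empty with the remaining probability. We modify this rule in two ways. Put
$$\theta=\frac1{\lceil\log_2(4n)\rceil},\qquad\psi(t)=\frac\theta2\,t^{1-\theta}.$$

**Definition 1.** Each community independently follows one of two rules, and $S$ is the set of elements drawn.

- *Dropout:* with probability $1/B_k$, draw nothing. Otherwise make the $B_k$ draws of ME.
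- *Tempering:* make $B_k$ independent draws, each returning $v$ with probability $\psi(p_k^v)$.

The extension **DME** uses dropout where $B_k\ge2$ and tempering where $B_k=1$. The extension **TME** uses tempering everywhere.

**Theorem 1** (Proof in Appendix A). *For every coverage function and every partition constraint, DME is concave on $\prod_k\Delta_k$. Its ratio is at least $\rho_B$ if all budgets are at least $B\ge2$, and at least $\theta/2$ in general.*

**Remark 1.** In particular, every stationary point of DME is a global maximum. The rate $1/B$ is the one at which the number of draws has variance equal to its mean, as a Poisson variable does. A nonzero count with values in $\{0,1\}$ cannot have this property, so unit budgets need a different rule.

**Theorem 2** (Proof in Appendix A). *For every matroid rank sum and every partition constraint, TME is concave and has ratio at least $\theta/3$.*

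### B. From Concavity to Truthfulness

**Theorem 3** (Proof in Appendix A). *DME is solvable for coverage, and TME is solvable for multi-coverage. For each $\epsilon>0$, each yields a polynomial-time truthful mechanism whose ratio is at least $1-\epsilon$ times that of the relaxation.*

## V. Optimality among All Relaxations and Mechanisms

By an *efficient scheme* we mean either a solvable lossless relaxation or a polynomial-time truthful mechanism. The bounds for mechanisms hold with a single agent and do not require individual rationality.

### A. Budgets of at Least Two

**Theorem 4** (Proof in Appendix C). *Fix $B\ge2$ and $\xi>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient scheme has ratio $\rho_B+\xi$ for coverage when all budgets equal $B$. This holds even for communities whose size depends only on $B$ and $\xi$.*

**Remark 2.** The proof uses a long chain of nested ground sets, each carrying the same easy objective. The scheme's value is bounded, so it barely increases at some step of the chain. At that step we hide the smaller ground set inside the larger one as the solution of a Label Cover instance.

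Let $m$ be the mean number of elements picked per community, and let $P$ be the mean number of ordered pairs of them with different labels. A scheme that cannot find the hidden solution loses an amount proportional to $m^2$ through overlaps between communities. It can recover only a corresponding multiple of $P$. Hence it needs $P\gtrsim m^2$, and an elementary inequality turns this into the bound $\rho_B$. Dropout is the equality case, with $P=m^2=(B-1)^2$.

### B. Unit Budgets

**Theorem 5** (Proof in Appendix D). *There is an absolute constant $C$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient scheme has ratio $C/\log_2n$ for coverage with unit budgets and all large $n$.*

**Remark 3.** Combinatorial auctions also have unit budgets, with one community per item, and admit the ratio $1-1/e$ [5]. There, each set $A_u$ meets each community at most once. Theorem 5 shows that the result of [5] fails without this restriction.

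### C. Beyond Coverage

**Theorem 6** (Proof in Appendix E). *Fix $B\ge1$ and $\rho>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient scheme has ratio $\rho$ for multi-coverage when all budgets equal $B$.*

## VI. Conclusion

For partition-constrained coverage, solvable lossless relaxations and efficient truthful mechanisms have the same threshold. It is $\rho_B$ for budgets $B\ge2$, attained by ME with dropout, and it is $\Theta(1/\log n)$ for unit budgets. We leave open the leading constant for unit budgets, the exact rate for multi-coverage when $B\ge2$, and the case of general matroids.

## References

[1] Q. Zhang, W. Huang, Y. Sun, Y. Shu, Y. Yu, D. Tao. Multinoulli extension: A lossless continuous relaxation for partition-constrained subset selection. arXiv:2603.21492, 2026.

[2] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

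[3] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[4] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[5] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*, 2011.

[6] S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. *EC*, 2011.

[7] C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. *FOCS*, 2008.

[8] S. Dughmi, J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. *FOCS*, 2011.

[9] S. Dobzinski, J. Vondrák. The computational complexity of truthfulness in combinatorial auctions. *EC*, 2012.

[10] Z. Wan, J. Zhang, W. Chen, X. Sun, Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*, 2023.

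[11] A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[12] S. Fu, Y. Qiao, D. Tao, Z. Wan, Q. Zhang. Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.

[13] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[14] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix A. Properties of the Two Extensions

By continuity, it suffices to check concavity along lines at interior points. Primes denote derivatives along such a line.

Consider a tempered community at the point $\mathbf p$, with direction $\mathbf d$. Write $\psi_v=\psi(p^v)$ and $r_v=d^v/p^v$. Then
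$$\psi_v'=(1-\theta)\psi_vr_v,\qquad\psi_v''=-\theta(1-\theta)\psi_vr_v^2,\qquad\sum_v\psi_v\le\frac\theta2n^\theta\le\theta .$$
So each draw is empty with probability at least $1-\theta$. By Cauchy–Schwarz, every subset $A$ of the community satisfies
$$\Big(\sum_{v\in A}|\psi_v'|\Big)^2\le(1-\theta)\sum_{v\in A}|\psi_v''|.\tag{1}$$

### Proof of Theorem 1

By linearity, it suffices to treat a single term $f(S)=\mathbf 1[S\cap A\ne\emptyset]$. Then $F=1-\prod_kM_k$, where $M_k>0$ is the probability that community $k$ misses $A$. A product of log-convex functions is convex, so we show that each $M_k$ is log-convex.

Under dropout with budget $B$, we have $M_k=g(1-\sum_{v\in A\cap\mathcal V_k}p_k^v)$, where $g(z)=\frac1B+(1-\frac1B)z^B$. On $[0,1]$,
$$g\,g''-(g')^2=\frac{(B-1)^2}{B}\,z^{B-2}(1-z^B)\ge0 .$$
Under tempering with budget 1, we have $M_k=1-\sum_{v\in A\cap\mathcal V_k}\psi_v\ge1-\theta$. Then (1) gives $(M_k')^2\le M_kM_k''$. This proves concavity.

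For the ratio, let $O$ be an optimal set and put $\mathbf p_k=\mathbf 1_{O\cap\mathcal V_k}/B_k$. An element of $O\cap\mathcal V_k$ is selected with probability $\rho_{B_k}$ if $B_k\ge2$, and with probability $\theta/2\le\rho_2$ if $B_k=1$. Every term covered by that element is covered with at least the same probability.

It remains to check that $\rho_B$ increases with $B$. With $t=1/B$, we have $\rho_B=1-t-(1-t)^{1+1/t}$. Its derivative in $t$ is
$$-1+(1-t)^{1+1/t}\Big(\frac{\ln(1-t)}{t^2}+\frac1t+\frac2{1-t}\Big)\le-1+2(1-t)^{1/t}<0.\qquad\blacksquare$$

### Proof of Theorem 2

It suffices to treat a matroid rank function $f$. Define $H_S(v,w)=f(v|S\cup\{w\})-f(v|S)$. The entry $-H_S(v,w)$ is 1 if $v$ and $w$ are equal or parallel non-loops after contracting $S$, and it is 0 otherwise. Thus $-H_S$ is a direct sum of all-ones blocks and a zero block, and $H_S\preceq0$ [5].

Index the draws by $j$. Let $\mathbf a_j=(\psi_v')_v$ be the derivative of the probability vector of draw $j$, supported on its community. Let $S_{-j}$ omit draw $j$, and let $S_{-ij}$ omit draws $i$ and $j$. Since $F$ is affine in the probability vector of each draw,
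$$F''=-\sum_j\sum_v|\psi_v''|\,\mathbb Ef(v|S_{-j})+\sum_{i\ne j}\mathbb E\,\mathbf a_i^\top H_{S_{-ij}}\mathbf a_j,\tag{2}$$
where $v$ ranges over the community of draw $j$.

Let $E_j$ be the event that draw $j$ is empty, let $z_j=\Pr[E_j]\ge1-\theta$, and put $\mathbf b_j=\mathbf 1_{E_j}\mathbf a_j/z_j$. By independence and $H_S\preceq0$, the last sum in (2) equals
$$\mathbb E\sum_{i\ne j}\mathbf b_i^\top H_S\mathbf b_j\le-\sum_j\mathbb E\,\mathbf b_j^\top H_S\mathbf b_j .$$
The block structure and (1) give
$$-\mathbf b_j^\top H_S\mathbf b_j\le\frac{\mathbf 1_{E_j}}{z_j^2}\Big(\sum_{v:\,f(v|S)=1}|\psi_v'|\Big)^2\le\frac{\mathbf 1_{E_j}}{z_j}\sum_v|\psi_v''|\,f(v|S).$$
The right side has expectation $\sum_v|\psi_v''|\,\mathbb Ef(v|S_{-j})$. Hence $F''\le0$.

At the point $\mathbf p_k=\mathbf 1_{O\cap\mathcal V_k}/B_k$, each element of an optimal set $O=\{o_1,o_2,\dots\}$ is selected with probability at least $1-e^{-\theta/2}\ge\theta/3$. For $S\subseteq O$, submodularity gives $f(S)\ge\sum_{o_i\in S}f(o_i|\{o_1,\dots,o_{i-1}\})$. Taking expectations yields $F\ge(\theta/3)f(O)$. $\blacksquare$

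### Proof of Theorem 3

**Solvability.** Both extensions can be evaluated to $b$ bits in time polynomial in $b$ and the input length. For DME, use the product formula above. For TME, the number of distinct elements of $A$ drawn in community $k$ has probability generating function
$$y\mapsto B_k!\,[t^{B_k}]\ e^{(1-\sum_v\psi_v)t}\prod_v\big(1+y(e^{\psi_vt}-1)\big),$$
where $v$ ranges over $A\cap\mathcal V_k$. Multiplying these polynomials over $k$ gives the law of $|S\cap A|$. The ellipsoid method [15, Chapter 4] therefore maximizes either concave function within $2^{-b}$ in polynomial time.

**Exact maximization.** We follow [5], [6]. Perturb the lottery at $\mathbf x$ as follows:

- with probability $1-\epsilon$, use the original lottery;
- with probability $\epsilon(1-\|\mathbf x\|_2^2/K)$, return a uniformly random singleton;
- otherwise return $\emptyset$.

Let $f$ be the sum of the reports and $\bar f$ its average singleton value. The expected value of the new lottery is
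$$(1-\epsilon)F(\mathbf x)+\epsilon\bar f\,(1-\|\mathbf x\|_2^2/K).$$
If $\bar f=0$, then $f=0$ and we take $\mathbf x^*=\mathbf 0$. Otherwise this function is strongly concave, so its unique maximizer $\mathbf x^*$ can be computed within $2^{-b}$ in polynomial time.

Sampling at $\mathbf x^*$ amounts to comparing uniform random reals with polynomially many thresholds. Each threshold is $\frac12$-Hölder in $\mathbf x^*$ with a polynomial constant. Reveal the reals bit by bit, and double $b$ until every comparison is decided. Precision $b$ is insufficient with probability at most $\mathrm{poly}(n)2^{-b/2}$. This gives an exact sample in expected polynomial time.

**Payments.** Charge agent $i$ the others' reported value in a run without $i$, minus their reported value in the actual run. Up to a term that $i$ cannot influence, the expected utility of $i$ is the expectation of its true value plus the others' reported values. An honest report maximizes this quantity over the fixed family of lotteries. $\blacksquare$

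## Appendix B. A Common Framework for the Lower Bounds

In the instances below, all communities have the same size and budget. An *automorphism* $\pi$ permutes the communities and the elements within them. It acts on objectives by $(\pi f)(\pi S)=f(S)$.

**Lemma 1.** *Suppose an efficient scheme has ratio $\rho$ for coverage or for multi-coverage. For each $\eta>0$ there is an algorithm $\mathcal A$, polynomial in the input length and $1/\eta$, that returns feasible sets and has the following properties. Write $\mathrm{val}(f)=\mathbb Ef(\mathcal A(f))$. For all $f,g$ in the class with optimum at most 2:*

- *(a) $\mathrm{val}(f)\ge\rho\,\mathrm{OPT}(f)-\eta$.*
- *(b) $\mathbb Ef(\mathcal A(g))\le\mathrm{val}(f)+\eta$.*
- *(c) $\mathcal A(\pi f)$ has the law of $\pi\mathcal A(f)$ for every automorphism $\pi$, and this law does not depend on the order of the terms of $f$.*

*Proof.* For a solvable relaxation, run the solver with $\epsilon=\eta/2$. Property (a) is immediate. Property (b) holds because the output on $g$ is a mixture of lotteries that are also available for $f$.

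For a mechanism with one agent, let $\nu_g(f)$ be the expected value of $f$ when $g$ is reported. Let $p(g)$ be the expected payment, shifted so that $p(0)=0$. Put $u(f)=\nu_f(f)-p(f)$. Truthfulness says
$$u(f)\ge\nu_g(f)-p(g).\tag{3}$$
Taking $f=0$ shows $p\ge0$, and taking $g=0$ shows $u\ge0$. Applying (3) to the pair $(2^{t+1}g,2^tg)$ gives
$$u(2^{t+1}g)\ge2u(2^tg)+p(2^tg).$$
Divide by $2^t$ and sum over $t=1,\dots,T$. The sum telescopes, so
$$\sum_{t=1}^T2^{-t}p(2^tg)\le2^{-T}u(2^{T+1}g)\le4 .$$
Applying (3) to the pair $(2^tf,2^tg)$ gives
$$\nu_{2^tg}(f)\le\nu_{2^tf}(f)+2^{-t}p(2^tg).$$
Let $\mathcal A$ multiply its input by $2^t$, for $t$ uniform in $\{1,\dots,T\}$ with $T=\lceil4/\eta\rceil$, and run the mechanism. Averaging the last inequality gives (b), and (a) holds at every scale.

In both cases, obtain (c) by applying a uniformly random automorphism, sorting the terms, running the algorithm, and undoing the automorphism. This preserves (a) and (b). $\blacksquare$

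A *ladder* consists of reference objectives $h_0,\dots,h_L$ and test objectives $f_0,\dots,f_{L-1}$, all with optimum at most 2. Put $v_\ell=\mathrm{val}(h_\ell)$. Rung $\ell$ is *complete* if $\mathbb Ef_\ell(\mathcal A(\pi h_\ell))\ge v_\ell$ for some automorphism $\pi$. It is *passed* if $\mathrm{val}(f_\ell)\ge v_\ell-3\eta$.

**Lemma 2.**

*(i) Suppose $f_\ell\le\bar h-D$ on feasible sets, where $\bar h$ is an average of automorphic images of $h_{\ell+1}$ and $D$ is any real function. If rung $\ell$ is passed, then*
$$v_{\ell+1}\ge v_\ell+\mathbb ED(\mathcal A(f_\ell))-4\eta .$$

*(ii) Suppose a polynomial-time reduction from an NP-hard gap problem produces ladders, with $1/\eta$ polynomially bounded. Suppose all rungs are complete on yes-instances, and some rung is not passed on each no-instance. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* By Lemma 1(b) and (c), $\mathbb E\bar h(\mathcal A(f_\ell))\le v_{\ell+1}+\eta$. This gives (i).

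For (ii), a complete rung has $v_\ell-\mathrm{val}(f_\ell)\le\eta$ by Lemma 1(b). A rung that is not passed has $v_\ell-\mathrm{val}(f_\ell)>3\eta$. Polynomially many runs of $\mathcal A$ estimate all these differences within $\eta/2$ with high probability, which separates the two cases. $\blacksquare$

**The Ground Set:** In all three reductions, each community is a copy of $\mathbb Z_B\times[R]^L$ with budget $B$. The element $(c,a_1,\dots,a_L)$ has *color* $c$. Let $W_\ell$ consist of the elements with $a_{\ell+1}=\dots=a_L=1$. At rung $\ell$, the *label* of an element is $a_{\ell+1}$. The reference $h_\ell$ will depend only on $S\cap W_\ell$, and the test $f_\ell$ only on $S\cap W_{\ell+1}$.

A choice of one label per community selects a subset $W^*\subseteq W_{\ell+1}$. Swapping label 1 with the chosen label in each community is an automorphism $\pi$ with $\pi W_\ell=W^*$. By monotonicity and Lemma 1(c),
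$$\text{if }f_\ell=\pi h_\ell\text{ on feasible subsets of }W^*,\text{ then rung }\ell\text{ is complete.}\tag{4}$$

For a feasible set $S$, let $N_{k,a}$ count the elements of $S\cap W_{\ell+1}\cap\mathcal V_k$ with label $a$. Put $N_k=\sum_aN_{k,a}$ and $m=\operatorname{avg}_kN_k$.

**Label Cover:** We use the following form of the PCP and parallel repetition theorems [4], [13]. An instance is a simple biregular bipartite graph between $[K]$ and a set $\mathcal Z$, with a map $\varphi_{kz}:[R]\to[R]$ on each edge. Labels $a_k$ and $b_z$ satisfy the edge if $\varphi_{kz}(a_k)=b_z$. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases:

- some labeling satisfies every edge;
- no labeling satisfies more than a $\delta$ fraction of the edges.

## Appendix C. Proof of Theorem 4

For a feasible set $S$, define
$$P=\operatorname{avg}_k\Big(N_k^2-\sum_aN_{k,a}^2\Big),\qquad J=\operatorname{avg}_k\sum_aN_{k,a}(N_{k,a}-1).$$
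These count ordered pairs in a community with different and with equal labels. In particular, $P+J=\operatorname{avg}_kN_k(N_k-1)$. The constant $\rho_B$ enters through the next inequality.

**Lemma 3.** *For $B\ge2$ and every feasible $S$,*
$$\operatorname{avg}_k\Big[1-\prod_a\Big(1-\frac{N_{k,a}}B\Big)\Big]\le\rho_B+\frac{\rho_B}{(B-1)^2}\,(m^2-P).$$

*Proof.* We first show that every $\mathbf y\in\mathbb R_{\ge0}^B$ with sum $s\le1$ satisfies
$$\Phi(\mathbf y):=\prod_i(1-y_i)-1+s-\Big(1-\frac1B\Big)^{B-1}\sum_{i\ne j}y_iy_j\ge0,\tag{5}$$
where the last sum is over ordered pairs.

Fix $s$ and take a minimizer of smallest support. If two coordinates vary with a fixed sum, $\Phi$ is affine in their product. If they are positive and unequal, that product is interior to its range, so the slope must vanish. We could then make one of them zero, a contradiction. So the minimizer has $j\le B$ equal positive coordinates.

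For $j\le1$ we have $\Phi=0$. For $j\ge2$, Taylor's formula gives
$$\Big(1-\frac sj\Big)^j-1+s=s^2\Big(1-\frac1j\Big)\int_0^1(1-t)\Big(1-\frac{ts}j\Big)^{j-2}dt\ge s^2\Big(1-\frac1j\Big)^j,$$
because the integral is smallest at $s=1$. The pair sum in (5) equals $s^2(1-1/j)$, and $(1-1/j)^{j-1}$ decreases with $j$. This proves (5).

Now put
$$\kappa=\Big(1-\frac1B\Big)^B\le\frac12,\qquad\lambda=\frac\kappa{B(B-1)},\qquad\mu=\frac{1-\kappa}{B(B-1)}=\frac{\rho_B}{(B-1)^2}.$$
Apply (5) to the at most $B$ nonzero numbers $N_{k,a}/B$ and average over $k$. The left side of the lemma is then at most $m/B-\lambda P$. Feasibility gives $P\le(B-1)m$, and $\mu\ge\lambda$. Adding $(\mu-\lambda)\big((B-1)m-P\big)\ge0$ yields
$$\frac mB-\lambda P\le\mu\big(2(B-1)m-P\big)\le\mu\big((B-1)^2+m^2-P\big).\qquad\blacksquare$$

**Parameters.** Suppose a scheme has ratio $\rho_B+\xi$, where we may take $\xi\le1$ rational. Set
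$$\epsilon=\delta=\frac\xi{12B^3},\qquad\eta=\frac{\epsilon^2\xi}{64},$$
and fix an integer $L>32/(\epsilon^2\xi)$. Take a Label Cover instance with soundness $\delta$, and create one community for each left vertex.

**References.** Let $h_\ell=C_\ell+Y_\ell$, where
$$C_\ell(S)=\operatorname{avg}_k\frac{\#\{\text{colors in }S\cap W_\ell\cap\mathcal V_k\}}B,\qquad Y_\ell(S)=\operatorname{avg}_k\Big(1-(1-\epsilon)^{|S\cap W_\ell\cap\mathcal V_k|}\Big).$$
Each is the probability that $S$ meets a certain random set, so each is a coverage function. Also $1\le\mathrm{OPT}(h_\ell)\le2$.

**Tests.** Let $f_\ell=\tilde C+\tilde Y$, with the two parts defined as follows.

For $\sigma\in\mathbb Z_B^R$, consider the automorphism that adds $\sigma_a$ to the color of every element with label $a$. Let $\tilde C$ be the average of the images of $C_{\ell+1}$ under these automorphisms. They all fix $Y_{\ell+1}$, so $\tilde C+Y_{\ell+1}$ is an average of automorphic images of $h_{\ell+1}$.

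To define $\tilde Y$, choose $z\in\mathcal Z$ uniformly. Independently for each $b\in[R]$, do the following:

1. Choose a uniform neighbor $k$ of $z$.
2. Take the elements of $W_{\ell+1}\cap\mathcal V_k$ whose label $a$ satisfies $\varphi_{kz}(a)=b$.
3. Keep each of them independently with probability $\epsilon$, and call the resulting set $A_b$.

Put $\tilde Y(S)=\Pr[S\cap\bigcup_bA_b\ne\emptyset]$. Since $B$, $R$ and $L$ are constants, all these functions have explicit lists of polynomial length.

**Yes-instances.** Let $W^*$ be given by a satisfying labeling $(a_k),(b_z)$, and let $S\subseteq W^*$. Within a community, all colors of $S$ receive the same shift. So $\tilde C(S)=(\pi C_\ell)(S)$. Given $z$, only $A_{b_z}$ can meet $S$. By biregularity, the community of $A_{b_z}$ is uniform when $z$ is uniform. So $\tilde Y(S)=(\pi Y_\ell)(S)$. By (4), every rung is complete.

**No-instances.** Fix a feasible $S$. The shifts $\sigma_a$ are independent, and at most $N_{k,a}$ colors occur with label $a$ in community $k$. A given color is therefore absent from that community with probability at least $\prod_a(1-N_{k,a}/B)$. Lemma 3 gives
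$$\tilde C(S)\le\rho_B+\mu\,(m^2-P),\qquad0<\mu\le1.\tag{6}$$

To bound $\tilde Y$, define
$$y_{k,a}=1-(1-\epsilon)^{N_{k,a}},\qquad t_{z,b}=\operatorname{avg}_{k\sim z}\sum_{a:\,\varphi_{kz}(a)=b}y_{k,a},\qquad t_z=\sum_bt_{z,b}.$$
We have $\sum_ay_{k,a}\le\epsilon B$, and hence $t_z\le\epsilon B<1$. Given $z$, the events $S\cap A_b\ne\emptyset$ are independent and have probabilities at most $t_{z,b}$. Bonferroni's inequality gives
$$\tilde Y(S)\le\mathbb E_z\Big[1-\prod_b(1-t_{z,b})\Big]\le\mathbb E_z\Big[t_z-\frac{t_z^2}2+\frac12\sum_bt_{z,b}^2+\frac{t_z^3}6\Big].\tag{7}$$

Give vertex $k$ the label $a$ with probability $y_{k,a}/(\epsilon B)$, using any remaining probability arbitrarily. Give $z$ a label that maximizes $t_{z,b}$. In expectation, this labeling satisfies at least a fraction $\mathbb E_z\max_bt_{z,b}/(\epsilon B)$ of the edges. Soundness therefore implies
$$\mathbb E_z\sum_bt_{z,b}^2\le\epsilon B\cdot\mathbb E_z\max_bt_{z,b}\le\epsilon^2B^2\delta\le\epsilon^3B^3 .$$

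Let $\bar t=\mathbb E_zt_z$, which equals $\operatorname{avg}_k\sum_ay_{k,a}$ by biregularity. Applying Bonferroni's inequalities to each $y_{k,a}$ gives
$$\bar t\le\epsilon m-\frac{\epsilon^2}2J+\frac{\epsilon^3B^3}6,\qquad0\le\epsilon m-\bar t\le\frac{\epsilon^2B^2}2 .$$
The second estimate yields $\mathbb E_zt_z^2\ge\bar t^{\,2}\ge\epsilon^2m^2-\epsilon^3B^3$. Substituting into (7),
$$\tilde Y(S)\le\epsilon m-\frac{\epsilon^2}2(J+m^2)+\frac32\epsilon^3B^3 .$$
On the other hand, $Y_{\ell+1}(S)\ge\epsilon m-\frac{\epsilon^2}2(J+P)$. Hence, on all feasible sets,
$$f_\ell\le(\tilde C+Y_{\ell+1})-D,\qquad D=\frac{\epsilon^2}2\big(m^2-P-3\epsilon B^3\big).\tag{8}$$

Suppose rung $\ell$ is passed, and let $S=\mathcal A(f_\ell)$. Using $\tilde Y\le\epsilon B$ and Lemma 1(a),
$$\mathbb E\tilde C(S)\ge v_\ell-3\eta-\epsilon B\ge\rho_B+\xi-4\eta-\epsilon B\ge\rho_B+\frac\xi2 .$$
By (6), $\mathbb E[m^2-P]\ge\xi/2$. By (8), $\mathbb ED\ge\epsilon^2\xi/8$. Lemma 2(i) now gives
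$$v_{\ell+1}\ge v_\ell+\frac{\epsilon^2\xi}{16}.$$
If every rung were passed, we would have $v_L>2$, which is impossible. Lemma 2(ii) completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 5

A logarithmic bound needs a gadget with a constant number of labels that still works when very few communities are used. We build it from two known facts.

- **Gap 3SAT-5** [4]. There is a constant $\xi\in(0,1)$ with the following property. For 3CNF formulas in which each variable occurs in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\xi$ fraction of the clauses can be satisfied.
- **Motzkin–Straus** [14]. If a graph $G$ has adjacency matrix $A_G$ and independence number $\alpha(G)$, then $\mathbf z^\top(I+A_G)\mathbf z\ge\|\mathbf z\|_1^2/\alpha(G)$ for all $\mathbf z\ge0$.

Take a formula with $M$ clauses, where $M$ is large. Let $G$ have a vertex $(i,a)$ for the $a$th literal of clause $i$. Join two vertices if they lie in the same clause or are contradictory. The degrees are at most 6, and $\alpha(G)$ is the maximum number of simultaneously satisfiable clauses.

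Create $K=M^2$ communities $(i,t)\in[M]^2$, so that each clause has $M$ copies. Set $B=1$, $R=3$, $L=\lceil\log_3M\rceil$ and $\eta=1/M$. Then $n=M^23^L$ is polynomial in $M$, and $\log_2n\le5L$.

**References.** For each pair of communities, create a term of weight $1/(7K^2)$ covered by their elements in $W_\ell$. For each community, add a private term that brings its total weight to $1/K$. For feasible $S$ with $j=|S\cap W_\ell|$,
$$h_\ell(S)=\frac jK-\frac1{7K^2}\binom j2 .$$
In particular, $13/14\le\mathrm{OPT}(h_\ell)\le1$.

**Tests.** A *node* $(i,t,a)$ consists of the elements of $W_{\ell+1}$ in community $(i,t)$ with label $a$. Join two nodes in different communities if their vertices in $G$ are equal or adjacent. Each node has at most $7M$ neighbors.

For each edge, create a term of weight $1/(7MK)$ covered by its two nodes. For each node, add a private term that brings its total weight to $1/K$. Call the resulting function $f_\ell$.

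For feasible $S$, let $z_{i,a}$ count the nodes $(i,t,a)$ that $S$ meets. Then $\|\mathbf z\|_1=mK$, and
$$f_\ell(S)=m-\frac{\mathbf z^\top(I+A_G)\mathbf z-mK}{14MK}.\tag{9}$$
The numerator is twice the number of edges among the nodes that $S$ meets.

**Yes-instances.** Fix a satisfying assignment and one true literal in each clause. Use that literal as the label in every copy of the clause, and let $W^*=\pi W_\ell$ be the resulting set. Among its nodes, edges join only copies of the same clause.

Let $S=\mathcal A(\pi h_\ell)$. The list defining $h_\ell$ is invariant under permutations of the communities. By Lemma 1(c), given $j=|S\cap W^*|$, the communities that $S\cap W^*$ meets form a uniformly random $j$-subset. The expected number of edges among the corresponding nodes is
$$\binom j2\frac{M-1}{K-1}\le\frac1M\binom j2 .$$
Thus $\mathbb Ef_\ell(S)\ge\mathbb Ef_\ell(S\cap W^*)\ge v_\ell$, and every rung is complete.

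**No-instances.** Here $\alpha(G)\le(1-\xi)M$, so $\mathbf z^\top(I+A_G)\mathbf z\ge(1+\xi)m^2MK$. Also $h_{\ell+1}(S)\ge m-m^2/14$. By (9),
$$f_\ell\le h_{\ell+1}-\Big(\frac{\xi m^2}{14}-\eta\Big).$$

Suppose the scheme has ratio $C/\log_2n$ with $C=100/\xi$. For large $M$, Lemma 1(a) gives $v_\ell\ge C/(6L)$ for all $\ell$. If rung $\ell$ is passed, the output of $\mathcal A(f_\ell)$ satisfies $\mathbb Em\ge v_\ell-3\eta$, because $f_\ell\le m$. Since $\eta=o(L^{-2})$, Lemma 2(i) and Jensen's inequality give
$$v_{\ell+1}\ge v_\ell+\frac\xi{14}(v_\ell-3\eta)^2-5\eta\ge v_\ell+\frac\xi{15}v_\ell^2 .$$
As $v_\ell\le1$, this implies $1/v_\ell-1/v_{\ell+1}\ge\xi/16$. If all rungs were passed, summing would give
$$\frac{\xi L}{16}\le\frac1{v_0}\le\frac{6\xi L}{100},$$
which is false. Lemma 2(ii) completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 6

We may take $\rho\le1$ rational. Put $c=4^{-B}$. Choose positive rationals $\omega_1,\dots,\omega_B$ such that, with $\Gamma=c\,\omega_1\rho^2/18$,
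$$\sum_tt\,\omega_t=1,\qquad\frac{B^2\omega_t^2}{4c\,\omega_{t+1}}\le\frac\Gamma B\quad(1\le t<B).\tag{10}$$
To do so, start from $\omega_1=1$, choose each later weight large enough, and rescale. The second condition is invariant under rescaling.

Set $\delta=\Gamma/(4B^2)$ and $\eta=\Gamma/16$, and fix an integer $L>2/\Gamma$. Take a Label Cover instance with soundness $\delta$, with one community for each left vertex.

**References.** Let
$$h_\ell(S)=\sum_t\omega_t\operatorname{avg}_k\min\{|S\cap W_\ell\cap\mathcal V_k|,t\}.$$
Its optimum is 1.

**Tests.** Choose $z\in\mathcal Z$ uniformly, two independent uniform neighbors $k,k'$ of $z$, and a uniform subset $Q\subseteq[R]$. Let $A\subseteq W_{\ell+1}$ consist of the elements of $\mathcal V_k$ whose label projects into $Q$, together with the elements of $\mathcal V_{k'}$ whose label projects outside $Q$. Put
$$f_\ell(S)=\sum_t\omega_t\,\mathbb E\min\{|S\cap A|,t\}.$$
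This is an explicit multi-coverage function of polynomial size, and it is bounded by 1.

**Yes-instances.** Let $W^*$ be given by a satisfying labeling, and let $S\subseteq W^*$. Then $S\cap A$ equals $S\cap\mathcal V_k$ if $b_z\in Q$, and $S\cap\mathcal V_{k'}$ otherwise. Both $k$ and $k'$ are uniform. So $f_\ell(S)=(\pi h_\ell)(S)$, and every rung is complete by (4).

**No-instances.** Fix a feasible $S$. Let $\beta_t$ be the fraction of communities with $N_k\ge t$, so $\beta_{B+1}=0$. Each community uses at most $B$ labels.

The labels used in $k$ and $k'$ have a common projection with probability at most $B^2\delta$. To see this, give each left vertex a random one of its used labels, if it has any. Give each $z$ the projection of an independent random used label of a random neighbor. In expectation, the satisfied fraction of edges is at least $B^{-2}$ times the probability in question.

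By Jensen's inequality, $N_k\ge t$ and $N_{k'}\ge t$ both hold with probability at least $\beta_t^2$. Suppose this happens and the two sets of projections are disjoint, so that $k\ne k'$. With probability at least $c$ over $Q$, all $N_k+N_{k'}>t$ elements lie in $A$. Since $\mathbb E|S\cap A|\le m$,
$$\mathbb E\min\{|S\cap A|,t\}\le m-c\,(\beta_t^2-B^2\delta).$$
Also $\operatorname{avg}_k\min\{N_k,t\}\ge m-B\beta_{t+1}$. Therefore
$$f_\ell-h_{\ell+1}\le\sum_t\omega_t\big(B\beta_{t+1}-c\beta_t^2\big)+B^2\delta .$$
For $t<B$, completing the square and using (10) gives $B\omega_t\beta_{t+1}-c\,\omega_{t+1}\beta_{t+1}^2\le\Gamma/B$. It follows that
$$f_\ell\le h_{\ell+1}-D,\qquad D=c\,\omega_1\beta_1^2-\frac54\Gamma .$$

Suppose rung $\ell$ is passed. We have $f_\ell(S)\le\Pr[S\cap A\ne\emptyset]\le2\beta_1$. So the output of $\mathcal A(f_\ell)$ satisfies $\mathbb E\beta_1\ge(\rho-4\eta)/2\ge\rho/3$, and hence $\mathbb ED\ge3\Gamma/4$. Lemma 2(i) gives $v_{\ell+1}\ge v_\ell+\Gamma/2$. If all rungs were passed, we would have $v_L>1$, which is impossible. Lemma 2(ii) completes the proof. $\blacksquare$
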